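# Training-Conditional Coverage in Almost Every Round of a Feedback Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In machine learning-guided design, a model proposes inputs, the inputs are measured, and the model is retrained on the results, round after round. Conformal prediction has been extended to such loops, but its guarantee averages over all the ways the loop could have unfolded, and its exact weights sum over orderings of the data. We ask instead for coverage conditional on the history that actually occurred. We give a polynomial-time method that accepts any learning algorithm and any design algorithm with known sampling densities, and never refits a model. Its conditional coverage is within $\varepsilon$ of the target in all but $O(D\varepsilon^{-4}\log^3T)$ of $T$ rounds. Here $D$ is the Kullback–Leibler error of a working model, counted only on the probability mass that each design explores for the first time. If designs have likelihood ratio at most $B$ to some fixed distribution and labels take $M$ values, a uniform working model gives $D\le B\log M$, with no assumption on the labels or on algorithmic stability. We prove that the minimax number of exceptional rounds has order exactly $D\varepsilon^{-4}\log T$ in long, fully sequential loops. We also determine the minimax mean squared coverage error for every batch size, and characterize the design schedules for which conditional coverage is attainable.

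## 1 Uncertainty quantification over a design campaign

A protein engineer has been running a design campaign for some time. In each round she retrains a fitness model on all her measurements, uses it to construct a distribution over sequences, and sends a sample of those sequences to the lab. Along the way she changes architectures, tunes hyperparameters, and acts on patterns she notices in the data. Before the next batch is measured, she would like an interval for each sequence, such that about 90% of the intervals will be right. Every label she owns has already influenced both the model and the batch. What can she calibrate against?

Fannjiang et al. [1] called this dependence *feedback covariate shift* (FCS). They constructed valid confidence sets for one round of design and proposed iterated loops, such as active learning and Bayesian optimization, as a direction for future work. Their guarantee, like its later extensions, is an average over repetitions of the whole campaign. The engineer runs only one campaign, so we study what can be promised about that one.

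### 1.1 Coverage conditional on the history

Let $\mathcal F_{t-1}$ denote everything known before the inputs of round $t$ are drawn. Let $C_t(x)$ be the confidence set issued for input $x$ in that round, and let $(X,Y)$ be a designed input from that round together with its label.

**Definition 1.** Given a level $\alpha\in(0,1)$, the *coverage error* in round $t$ is
$$e_t=\mathbb P\big(Y\notin C_t(X)\mid\mathcal F_{t-1}\big)-\alpha .$$
The round is *$\varepsilon$-exceptional* if $|e_t|>\varepsilon$.

This is training-conditional coverage. It conditions on the data, the fitted model and the design distribution, and averages only over the new design, its label and any tie-breaking. The definition is two-sided, so inflating the sets does not satisfy it. It also does not allow undercoverage in one round to be offset by overcoverage in another.

No informative method can make this guarantee at a round specified in advance (Proposition 2). Our main finding is that the number of rounds in which it fails can nevertheless be kept small.

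### 1.2 Our contributions

First, we identify a single quantity, the *extrapolation cost* $D_T$, that governs the problem. We give an efficient method whose number of exceptional rounds is linear in $D_T$ and polylogarithmic in the horizon (Theorem 1). The same guarantee covers other bounded questions about the next batch, such as its hit rate. It remains valid when the engineer uses the method's answers to choose her designs.

Second, we show that this bound is optimal up to logarithmic factors, even among methods that know the engineer's algorithms and may rerun them without limit (Theorem 3). With one label per round and a long horizon, we determine the optimal number of exceptions up to a constant (Proposition 1).

Third, with $n$ labels per round and $D_T\le D$, the minimax mean squared coverage error has order $D/T+\sqrt{D/(nT)}$. A one-line update attains it (Theorems 2 and 3).

Finally, for finite label sets, we give a condition on the design distributions that is sufficient under arbitrary feedback and necessary for every schedule fixed in advance (Theorem 4).

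### 1.3 Prior work

The method of [1] builds on weighted conformal prediction [2]. Stanton et al. [3] applied it to Bayesian optimization and noted the lack of a guarantee after the first round. Prinster et al. [4] obtained marginal coverage for any number of rounds, with weights that sum over permutations and are approximated in practice. Nair and Janson [5] obtained marginal coverage by Monte Carlo resampling. Conformal policy control [6] uses the weights of [4] to select a design and bounds its expected risk, up to a stability term. These guarantees concern each prescribed round but are not conditional on the history. They neither imply ours nor follow from it.

Adaptive conformal inference [7] controls the long-run frequency of errors on arbitrary sequences, which permits $|e_t|$ to be large in every round. Two recent papers are closer to our goal. Liang, Ren and Chen [8] bound $\sum_t\mathbb E|e_t|$ for independent, drifting data, and assume stability when the model is trained online. Cheng, Liang and Barber [9] allow arbitrary training on an i.i.d. stream. By aggregating past scores, they obtain conditional coverage of about $1-2\alpha$ or more at every time. Neither result allows the model to choose its own inputs. Unlike those papers, we use knowledge of the input distributions, as is standard in the design setting [1, 4, 6].

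At a fixed sample size, full conformal prediction can fail to be training-conditionally valid [10], and the error of a known learning algorithm can be impossible to estimate [11, 12]. Our Proposition 2 adapts the finite-field examples of Gastpar et al. [11]. Our main lower bound is related to the selected-coordinate example of Feldman et al. [12]. It uses many weak signals, so that the ambiguity recurs throughout the campaign.

We borrow several tools. Correcting a synthetic distribution by multiplicative updates, with relative entropy as a potential, underlies private multiplicative weights [13] and its use in adaptive data analysis [14]. There the data are hidden from the analyst, whereas our engineer sees every label. Our measure of novelty is the cumulative reachability, or coverability, of Xie et al. [15], applied to the deployed designs. Representing a density by the region under its graph is familiar from slice sampling [16]. Our analysis draws on online learning with delayed feedback [17], which Foster et al. [18] use for online estimation within a given model class. The new ingredient is an auditing scheme whose delay is bounded at each point of input space, however the designs move.

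## 2 Calibration under multi-round feedback covariate shift

### 2.1 Multi-round feedback covariate shift

Inputs and labels lie in standard Borel spaces $\mathcal X$ and $\mathcal Y$, and input densities are taken with respect to a $\sigma$-finite measure $dx$. An unknown kernel $P(\cdot\mid x)$ gives the distribution of the label and does not change over time. Each round $t=1,\dots,T$ has three steps.

1. The engineer chooses a *design density* $p_t$, a real-valued *score* $S_t(x,y)$, and a *working model* $R_t(\cdot\mid x)$ for the label.
2. The calibration method chooses a threshold for $S_t$.
3. Conditionally on $\mathcal F_{t-1}$, a batch $(X_{ti},Y_{ti})_{i\le n}$ is drawn i.i.d. from $p_t(x)\,dx\,P(dy\mid x)$ and shown to both parties.

The choices in steps 1 and 2 are arbitrary, jointly measurable functions of $\mathcal F_{t-1}$, which includes any random seeds they use. A typical score is $|y-\hat\mu_t(x)|$, for a model $\hat\mu_t$ trained on all previous batches.

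To handle ties, we describe a threshold by its *rule*
$$\phi(x,y)=\mathbf 1\{S_t(x,y)>q\}+\tau\,\mathbf 1\{S_t(x,y)=q\},\qquad q\in[-\infty,\infty],\ \tau\in[0,1].$$
The label $y$ is excluded from $C_t(x)$ when an independent uniform variable falls below $\phi(x,y)$. Rules are totally ordered pointwise, and under any distribution some rule has any prescribed mean in $[0,1]$. If $\phi_t$ is the chosen rule, then
$$e_t=\mathbb E[\phi_t(X_{t1},Y_{t1})\mid\mathcal F_{t-1}]-\alpha .$$

Small coverage error also controls the size of the set. In a round that is not $\varepsilon$-exceptional, $C_t$ is contained in every threshold set for $S_t$ whose true coverage exceeds $1-\alpha+\varepsilon$.

### 2.2 Novelty and extrapolation cost

The *novel mass* in round $t$ is $p_t^{\rm new}=(p_t-\max_{s<t}p_s)_+$, with $p_1^{\rm new}=p_1$.

**Definition 2.** The *novelty* and the *extrapolation cost* of a campaign are
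$$N_T=\sum_{t\le T}\int p_t^{\rm new}\,dx=\int\max_{t\le T}p_t\,dx,\qquad D_T=\sum_{t\le T}\int p_t^{\rm new}(x)\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,R_t(\cdot\mid x)\big)\,dx .$$

Both refer to the realized campaign and may be random. The cost is small if the designs explore little new mass, or if the working model is accurate where they do explore.

In particular, the working model need not be any good. If there are $M$ possible labels and $R_t$ is uniform, then
$$D_T\le N_T\log M\quad\text{for every }P. \tag{1}$$
This covers real labels when scores are evaluated on a grid of $M$ cells, since we may treat the cell as the label and leave the exact measurement in the history. Confidence sets are also computed on a grid in [1].

Novelty does not involve the unknown $P$ and is often easy to bound.

- If $p_t\le Bp_0$ for some density $p_0$ and all $t$, then $N_T\le B$. For the designs $p_t\propto p_0\exp(\lambda\hat\mu_t)$ used in [1], with predictions in $[0,1]$, one can take $B=e^\lambda$.
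- If the designs drift, then $N_T\le1+\sum_{t\ge2}\mathrm{TV}(p_t,p_{t-1})$. The last design may have no overlap with the first.
- If the designs are point masses in a discrete space, then $N_T$ is the number of distinct inputs tried.

### 2.3 A forecast on the region under the designs

Let $\nu$ be the measure $dx\,du$ on $\mathcal X\times(0,\infty)$, and define
$$A_t=\{z=(x,u):u\le p_t(x)\},\qquad\text{so that }\nu(A_t)=1 .$$
We say that round $t$ *visits* $z$ if $z\in A_t$. With fresh uniform variables $V_{ti}$, the points $Z_{ti}=(X_{ti},V_{ti}\,p_t(X_{ti}))$ are conditionally uniform on $A_t$. We include them in $\mathcal F_t$.

Our methods maintain a label forecast $Q(\cdot\mid z)$ at every visited point. When $z=(x,u)$ is first visited, in round $t$, its forecast is initialized to $R_t(\cdot\mid x)$. Afterward it changes only by *tilts*: tilting by $h$ replaces $Q(dy\mid z)$ by the normalized version of $e^{h(z,y)}Q(dy\mid z)$. Let $Q_t$ be the forecast just after the initialization in round $t$.

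A *query* is a function $g:\mathcal X\times\mathcal Y\to[0,1]$. Write $Pg(z)$ and $Q_tg(z)$ for the means of $g(x,\cdot)$ under $P(\cdot\mid x)$ and $Q_t(\cdot\mid z)$. In round $t$, the query has *true value* $\int_{A_t}Pg\,d\nu$ and *forecast value* $\int_{A_t}Q_tg\,d\nu$. We choose the rule $\phi_t$ so that
$$\int_{A_t}Q_t\phi_t\,d\nu=\alpha. \tag{2}$$

The engineer may pose $J$ queries $g_{t1},\dots,g_{tJ}$, which are $\mathcal F_{t-1}$-measurable and may depend on $Q_t$. We always take $g_{t1}=\phi_t$. Define
$$d_{tj}=Pg_{tj}-Q_tg_{tj},\qquad \mathrm{err}_t=\max_{j\le J}\Big|\int_{A_t}d_{tj}\,d\nu\Big| .$$
By (2), $|e_t|\le\mathrm{err}_t$.

### 2.4 Auditing past forecasts

The queries of round $t$ may be overfit to earlier data, but not to data from round $t$ onward. We therefore check each round's answers in hindsight, using the next $L$ visits to each point of $A_t$. We correct the forecast only when a check finds a significant error.

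Different parts of $A_t$ may be revisited at very different speeds, and some may never be revisited. Waiting for the slowest part would allow an error to be repeated for too long. We therefore split each check into windows of doubling length.

Given $\varepsilon,\delta\in(0,1)$, set
$$\gamma=\frac{\varepsilon}{16},\quad K=\lfloor\log_2T\rfloor+1,\quad \ell=\log\frac{2(J+1)TK}{\delta},\quad L=\Big\lceil\frac{K\ell}{n\gamma^2}\Big\rceil,\quad \eta=\frac{2\gamma}{LK}.$$
For $r\ge t$, let $E_{tr}$ be the set of $z\in A_t\cap A_r$ that are visited at most $L$ times during rounds $t,\dots,r$. This set is $\mathcal F_{r-1}$-measurable.

An *audit* is a pair $a=(t,k)$, with $0\le k<K$, whose window
$$W_a=\{r\le T:\ 2^k\le r-t+1<2^{k+1}\}$$
is nonempty. Its weight function and its statistics are
$$w_a(z)=\frac1L\sum_{r\in W_a}\mathbf 1\{z\in E_{tr}\},\qquad \hat m_a=\frac1{nL}\sum_{r\in W_a}\sum_{i\le n}\mathbf 1\{Z_{ri}\in E_{tr}\},$$
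$$\hat\Delta_{aj}=\frac1{nL}\sum_{r\in W_a}\sum_{i\le n}\mathbf 1\{Z_{ri}\in E_{tr}\}\big[g_{tj}(X_{ri},Y_{ri})-Q_tg_{tj}(Z_{ri})\big].$$

**Algorithm 1 (audited calibration).** In each round $s=1,\dots,T$:

1. Initialize the forecast on newly visited points. Choose $\phi_s$ by (2), and report the forecast values of the queries.
2. Observe the batch.
3. Process, in a fixed order, each audit $a=(t,k)$ whose window ends at $s$. Let $j_a$ maximize $|\hat\Delta_{aj}|$, and let $\sigma_a$ be the sign of $\hat\Delta_{aj_a}$. If $|\hat\Delta_{aj_a}|>3\gamma(\hat m_a+1/K)$, the audit *fires*, and the current forecast is tilted by $\eta\,\sigma_a\,w_a(z)\,g_{tj_a}(x,y)$.

Our main result bounds the number of rounds in which any answer is inaccurate. All proofs are in the Appendix.

**Theorem 1.** *For every $P$ and every strategy of the engineer, with probability at least $1-\delta$, Algorithm 1 satisfies*
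$$\#\{t\le T:\mathrm{err}_t>\varepsilon\}\ \le\ \frac{64KD_T}{\varepsilon^2}\Big(1+\frac{256K\ell}{n\varepsilon^2}\Big).$$
*In particular, this bounds the number of $\varepsilon$-exceptional rounds.*

The algorithm does not need to know $D_T$. With likelihood ratios at most $B$, $M$ labels, a uniform working model and $J=1$, the bound is $O(B\log M\cdot\varepsilon^{-4}\log^3(T/\delta))$. It does not depend on the input dimension or on the complexity of the fitted models. Calibrating at level $\alpha-\varepsilon$ gives coverage at least $1-\alpha$ outside the exceptional rounds.

**Using the forecast to design.** The engineer may compute the forecast for many candidate designs and deploy the one that looks best, for example when choosing an inverse temperature as in [1]. This is one of the strategies covered by Theorem 1, so the guarantee holds for the selected design. Additional queries can check other coverage levels, hit rates, or miscoverage within data-dependent subgroups, at a cost logarithmic in their number.

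**Single-shot design.** Suppose the training inputs are i.i.d. from $p_0$. After each batch, an arbitrary algorithm proposes, but does not deploy, a design $v_tp_0$ with $v_t\le B$. Choose a rule $\phi$ for which $v_t\phi/B$ has forecast value $\alpha/B$, pose this query, and run Algorithm 1 with tolerance $\varepsilon/B$. For finite label sets, this gives training-conditional coverage within $\varepsilon$ in the setting of [1], at all but polylogarithmically many sample sizes.

**Computation.** The forecast is stored as a list of at most $TK$ tilts. For $M$ labels, evaluating $Q_t(\cdot\mid z)$ requires only the past densities, working models and queries at $x$. The audit statistics are finite sums of such evaluations.

Integrals are needed only to report values and to solve (2), and both can be done by sampling from the forecast. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, $O(\varepsilon^{-2}\log(JT/\delta))$ draws per round add at most $\varepsilon$ to the errors, with probability $1-\delta$. The bound on $\mathrm{err}_t$ is unaffected, because its proof does not use (2). The total number of evaluations and draws is polynomial in $T,n,J,M,1/\varepsilon$ and $\log(1/\delta)$.

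### 2.5 A simpler update for average error

If only average accuracy matters, audits are unnecessary. Choose $\phi_t$ by (2), observe the batch miscoverage $\bar\phi_t=n^{-1}\sum_i\phi_t(X_{ti},Y_{ti})$, and tilt by
$$\eta\,(\bar\phi_t-\alpha)\,\mathbf 1\{z\in A_t\}\,\phi_t(x,y). \tag{3}$$
The error signal is that of adaptive conformal inference [7]. Here it is stored in the label forecast rather than in the threshold, so it remains useful after the score and the design have changed.

**Theorem 2.** *Suppose $\mathbb ED_T\le D$, where $D>0$. Update (3) with $\eta=\min\{4,\sqrt{32nD/T}\}$ satisfies*
$$\frac1T\sum_{t\le T}\mathbb Ee_t^2\ \le\ \frac{D}{2T}+\sqrt{\frac{D}{2nT}} .$$

## 3 Limits of calibration under feedback

Throughout this section, a method may be randomized, may know the engineer's strategy, and may use unlimited computation. It does not know $P$. Let $\bar\alpha=\min\{\alpha,1-\alpha\}$, and let $c_\alpha>0$ denote a constant depending only on $\alpha$.

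### 3.1 The rates are optimal

**Theorem 3.** *Let $D\ge1$. For each of the following statements there are a deterministic strategy and a finite family of kernels, all with $D_T\le D$, such that every method for choosing thresholds satisfies the statement under some kernel in the family.*

*(a) If $\varepsilon\le\bar\alpha/18$, $T\ge D/\varepsilon^2$ and $nT\ge128D/\varepsilon^4$, then*
$$\mathbb E\,\#\{t:|e_t|>\varepsilon\}\ \ge\ c_\alpha\frac{D}{\varepsilon^2}\Big(1+\frac{\log(\varepsilon^4nT/D)}{n\varepsilon^2}\Big).$$

*(b) If $D\le T$, then*
$$\frac1T\sum_{t\le T}\mathbb Ee_t^2\ \ge\ c_\alpha\Big(\frac DT+\sqrt{\frac D{nT}}\Big).$$

The main construction is a recurring winner's curse. The engineer screens many features, and builds her score from one whose evidence is strong but not yet conclusive. The inputs in this construction are i.i.d. Taking $n=1$ and $D$ proportional to $T$ shows that some restriction on the labels, such as (1), is needed even without any shift in the inputs.

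For $n=1$, the single logarithm in (a) can be attained if we give up computational efficiency.

**Proposition 1.** *Let $n=1$ and $\varepsilon\le\bar\alpha$. Given $D$, there is a method such that, whenever $D_T\le D$ almost surely,*
$$\mathbb E\,\#\{t:|e_t|>\varepsilon\}\le216\,D\varepsilon^{-4}\log(4T+1).$$

Thus for $n=1$, $D\ge1$, $\varepsilon\le\bar\alpha/18$ and $T\ge(128D/\varepsilon^4)^2$, the minimax expected number of exceptional rounds is $\Theta_\alpha(D\varepsilon^{-4}\log T)$.

### 3.2 Sublinear novelty is necessary and sufficient

Theorem 3 concerns the worst design strategy. The next result applies to every fixed schedule.

**Theorem 4.** *Fix any densities $p_1,\dots,p_T$. Take labels in $\{-1,1\}$ and the score $S_t(x,y)=y$. For every method for choosing thresholds, there is a kernel $P$ such that*
$$\frac1T\sum_{t\le T}\mathbb E|e_t|\ \ge\ \frac{\bar\alpha}{128\sqrt n}\Big(\frac{N_T}T\Big)^{3/2}.$$

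Fix the batch size and a finite number $M\ge2$ of labels. By (1) and Theorems 2 and 4, a schedule admits vanishing average coverage error, uniformly over kernels and scores, if and only if $N_T=o(T)$. A known $o(T)$ bound on $\mathbb EN_T$ remains sufficient when the designs and scores depend arbitrarily on the data.

### 3.3 No prescribed round can be guaranteed

For i.i.d. data, one can obtain a conditional guarantee in every round by changing the form of the sets and accepting miscoverage $2\alpha$ [9]. Under feedback this is impossible for informative sets, even after a single step of design.

**Proposition 2.** *Fix a round $t\ge2$, a prime $B\ge5$ and an integer $M\ge1$. There are a strategy whose designs have likelihood ratio at most $B$ to the uniform distribution, and a family of kernels with $D_t\le2\log B$, with the following properties. Under one kernel $P_0$, a fixed set of $B-1$ labels has coverage $1-1/B$ at every input. Yet every method for constructing confidence sets, of any form, satisfies at least one of the following:*

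*(i) under some kernel, with probability at least $3/8$, its conditional coverage in round $t$ is below $1/2$;*

*(ii) under $P_0$, with probability at least $3/8$, its sets in round $t$ have conditional mean size at least $M/2$.*

Since $M$ is arbitrary, the sets in (ii) can be arbitrarily larger than necessary.

## 4 Discussion

An unrestricted design algorithm can defeat any calibration method in a chosen round. It cannot do so often unless it keeps moving into regions where the working model is wrong. Each failure on familiar inputs is either exposed by later data or confined to inputs that the campaign is leaving, and both kinds can be charged to the extrapolation cost.

Our guarantees require known design densities and a label distribution that does not change. They are informative for long campaigns, and Theorem 3 shows that this limitation is unavoidable in the worst case. The constants in Theorem 1 are large and have not been optimized, and we have not evaluated the methods empirically. Whether a polynomial-time method can attain the single logarithm of Proposition 1 remains open.

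## A1 Proofs of the upper bounds

### A1.1 The potential

**Lemma 1.** *Let $P,Q$ be distributions on $\mathcal Y$, let $h$ take values in an interval of length $r$, and let $Q'\propto e^hQ$. Then*
$$\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|Q)-(Ph-Qh)+r^2/8,\qquad\mathrm{TV}(Q,Q')\le r/4 .$$

*Proof.* We have $\mathrm{KL}(P\|Q')=\mathrm{KL}(P\|Q)-Ph+\log Qe^h$, and Hoeffding's lemma gives $\log Qe^h\le Qh+r^2/8$. For the second claim, take $P=Q$ and apply Pinsker's inequality. ∎

The *potential* of a forecast is the integral of $\mathrm{KL}(P(\cdot\mid x)\|Q(\cdot\mid z))$, with respect to $\nu$, over the points visited so far. It is nonnegative and starts at zero. Above each $x$, the points first visited in round $t$ form an interval of length $p_t^{\rm new}(x)$. The initializations therefore add exactly $D_T$ to the potential over the campaign.

### A1.2 Proof of Theorem 1

By construction,
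$$\sum_kw_{(t,k)}(z)\le\mathbf 1\{z\in A_t\}, \tag{4}$$
with equality unless $z\in A_t$ is visited fewer than $L$ times during rounds $t,\dots,T$.

Call the audit $a=(t,k)$ *open* in round $s$ if $t\le s\le\max W_a$. The following deterministic lemma bounds the delay at every point.

**Lemma 2.** *For every $s$ and $z$, the audits open in round $s$ satisfy $\sum_aw_a(z)\le LK$.*

*Proof.* Divide the rounds $t\le s$ into at most $K$ groups, according to the index $k$ for which $s\in W_{(t,k)}$. Group $k$ consists of at most $2^k$ consecutive rounds. For $t$ in this group, the open audits are the $(t,k')$ with $k'\ge k$. Say that $t$ *contributes* if one of these has positive weight at $z$.

Let $t_0$ be the first contributing round in the group. Then $z\in E_{t_0r}$ for some $r\ge t_0+2^k-1$. Hence $z$ is visited at most $L$ times during $[t_0,t_0+2^k-1]$. Every contributing round in the group lies in this interval and visits $z$, so there are at most $L$ of them. By (4), each has total weight at most one. ∎

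**Step 1: the audits are accurate.** For $a=(t,k)$, define
$$m_a=\int w_a\,d\nu,\qquad\Delta_{aj}=\int w_a\,d_{tj}\,d\nu,\qquad\rho_a=\gamma(m_a+1/K).$$
By (4), $\sum_k\rho_{(t,k)}\le2\gamma$.

Let $\xi_{ri}$ be a summand of $nL\hat\Delta_{aj}$. Given $\mathcal F_{r-1}$, the variables $\xi_{r1},\dots,\xi_{rn}$ are independent and lie in $[-1,1]$. Each has mean $\int_{E_{tr}}d_{tj}\,d\nu$ and second moment at most $\nu(E_{tr})$. Using $e^v\le1+v+v^2$ for $|v|\le1$ and conditioning successively, we get
$$\mathbb E\exp\big(\pm\gamma nL(\hat\Delta_{aj}-\Delta_{aj})-\gamma^2nL\,m_a\big)\le1 .$$
Thus, with probability at least $1-2e^{-\ell}$,
$$|\hat\Delta_{aj}-\Delta_{aj}|\le\gamma m_a+\frac{\ell}{\gamma nL}\le\rho_a .$$
The same argument gives $|\hat m_a-m_a|\le\rho_a$. There are at most $TK$ audits, so all these inequalities hold together with probability at least $1-\delta$. We work on this event from now on, and may assume $D_T<\infty$.

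Since $\gamma\le1/3$, the firing threshold $3\gamma(\hat m_a+1/K)$ lies in $[2\rho_a,4\rho_a]$. Put $\Gamma_a=\sigma_a\Delta_{aj_a}$ if $a$ fires, and $\Gamma_a=0$ otherwise. If $a$ fires, then
$$\Gamma_a\ge|\hat\Delta_{aj_a}|-\rho_a\ge\rho_a\ge\gamma m_a, \tag{5}$$
and $|\Delta_{aj}|\le|\hat\Delta_{aj_a}|+\rho_a\le\Gamma_a+2\rho_a$ for every $j$. If $a$ does not fire, then $|\Delta_{aj}|\le5\rho_a$. In both cases,
$$\max_j|\Delta_{aj}|\le\Gamma_a+5\rho_a. \tag{6}$$

**Step 2: delayed corrections make progress.** For fired audits $a=(t,k)$ and $b$, write $b\prec a$ if $b$ is processed before $a$, and in round $t$ or later. Let $Q^a$ be the forecast just before $a$ is processed. By Lemma 1, at each $z\in A_t$,
$$\mathrm{TV}\big(Q^a(\cdot\mid z),Q_t(\cdot\mid z)\big)\le\frac\eta4\sum_{b\prec a}w_b(z).$$
Applying Lemma 1 again, the tilt made by $a$ changes the divergence at $z$ by at most
$$-\eta\sigma_aw_a\,(Pg_{tj_a}-Q^ag_{tj_a})+\frac{\eta^2w_a^2}8\ \le\ -\eta\sigma_aw_a\,d_{tj_a}+\frac{\eta^2}4w_a\Big(w_a+\sum_{b\prec a}w_b\Big).$$

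In the round in which $b$ is processed, $b$ and all audits $a$ with $b\prec a$ are open. Summing over fired audits and using Lemma 2,
$$\sum_aw_a\Big(w_a+\sum_{b\prec a}w_b\Big)=\sum_bw_b\Big(w_b+\sum_{a:\,b\prec a}w_a\Big)\le LK\sum_bw_b .$$

Let $\kappa(z)$ be the divergence from $P(\cdot\mid x)$ to the final forecast at $z$, and let $\Phi=\int\kappa\,d\nu$ be the final potential. Integrate over $z$, then use (5) and $\eta LK=2\gamma$:
$$\Phi\le D_T-\eta\sum_a\Gamma_a+\frac{\eta^2LK}4\sum_{a\text{ fired}}m_a\le D_T-\frac\eta2\sum_a\Gamma_a. \tag{7}$$

**Step 3: points that are not fully audited.** Let $u_t=\mathbf 1_{A_t}-\sum_kw_{(t,k)}$, which takes values in $[0,1]$. If $u_t(z)>0$, then round $t$ is one of the last $L-1$ visits to $z$. Therefore $\sum_tu_t(z)\le L$.

Fix $t$ and $z$ with $u_t(z)>0$. An audit processed in round $t$ or later is either open in round $t$ or belongs to a later round. Those of the first kind have total weight at most $LK$ at $z$, by Lemma 2. Those of the second kind have total weight at most $L$, by (4).

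By Lemma 1, $Q_t(\cdot\mid z)$ is therefore within total variation $(\eta/4)\cdot2LK=\gamma$ of the final forecast. Pinsker's inequality and the inequality $v\le\gamma+v^2/(4\gamma)$ give
$$|d_{tj}(z)|\le\gamma+\sqrt{\kappa(z)/2}\le2\gamma+\frac{\kappa(z)}{8\gamma}. \tag{8}$$

**Step 4: counting.** We have
$$\int_{A_t}d_{tj}\,d\nu=\sum_k\Delta_{(t,k)j}+\int u_t\,d_{tj}\,d\nu .$$
By (6), (8) and $\sum_k\rho_{(t,k)}\le2\gamma$,
$$\mathrm{err}_t\le12\gamma+\sum_k\Gamma_{(t,k)}+\frac1{8\gamma}\int u_t\,\kappa\,d\nu .$$
Sum over $t$ and apply (7), noting that $\eta/2=\gamma/(LK)$:
$$\sum_t(\mathrm{err}_t-12\gamma)_+\le\sum_a\Gamma_a+\frac{L\Phi}{8\gamma}\le\frac{LK}\gamma\Big(\frac\eta2\sum_a\Gamma_a+\Phi\Big)\le\frac{LKD_T}\gamma .$$
Each round with $\mathrm{err}_t>\varepsilon=16\gamma$ contributes more than $4\gamma$ to the left side. There are thus at most $64LKD_T/\varepsilon^2$ such rounds. The bound $L\le1+256K\ell/(n\varepsilon^2)$ completes the proof. ∎

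### A1.3 Proof of Theorem 2

By (2), $\int_{A_t}(P\phi_t-Q_t\phi_t)\,d\nu=e_t$. Lemma 1 shows that update (3) changes the potential by at most $-\eta(\bar\phi_t-\alpha)e_t+\eta^2(\bar\phi_t-\alpha)^2/8$. Given $\mathcal F_{t-1}$, the variable $\bar\phi_t-\alpha$ has mean $e_t$ and variance at most $1/(4n)$. Since the final potential is nonnegative,
$$\Big(\eta-\frac{\eta^2}8\Big)\sum_t\mathbb Ee_t^2\le D+\frac{\eta^2T}{32n}.$$
For $\eta\le4$, this gives $\sum_t\mathbb Ee_t^2\le2D/\eta+\eta T/(16n)$.

If $\eta=\sqrt{32nD/T}$, the right side equals $\sqrt{DT/(2n)}$. Otherwise $\eta=4$ and $T/n\le2D$, and the right side is $D/2+T/(4n)\le D/2+\sqrt{DT/(8n)}$. ∎

### A1.4 Proof of Proposition 1

We enumerate the possible sequences of corrections, as in [19], and choose thresholds against which the resulting experts cannot collectively profit, as in [20].

**The experts.** Let $\gamma=\varepsilon/3$ and $I=\lfloor D/(2\gamma^2)\rfloor$. An *expert* is a list of at most $I$ instructions $(t,s,\sigma)\in\{1,\dots,T\}\times\{\pm1\}^2$. There are at most $(4T+1)^I$ experts.

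Each expert keeps its own forecast, initialized as in Section 2.3. In round $t$, let $\phi^s$ denote a rule, selected in a fixed way, whose value under the expert's current forecast is $\alpha+2s\gamma$. The expert executes its instructions for round $t$ in order. For $(t,s,\sigma)$, it tilts by $4\sigma\gamma\,\mathbf 1_{A_t}\phi^s$ and recomputes both rules. It then reports $\phi^-<\phi^+$.

Construct one list along the realized path as follows. Whenever the true value of $\phi^s$ differs from its forecast value by more than $\gamma$, append $(t,s,\sigma)$, where $\sigma$ is the sign of the true value minus the forecast value. By Lemma 1, each such instruction lowers the potential by at least $4\gamma^2-2\gamma^2$. The list therefore has at most $I$ entries and defines an expert, which we call *good*. In every round, its reported rules have true values in $[\alpha-3\gamma,\alpha-\gamma]$ and $[\alpha+\gamma,\alpha+3\gamma]$, respectively.

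**The method.** Give each expert initial weight one. Let $\phi_t$ be a weighted median of all reported rules, where each rule carries its expert's weight. Assign the number $+1$ to rules below $\phi_t$ and $-1$ to rules above it. Assign a common number in $[-1,1]$ to rules equal to $\phi_t$, chosen so that the weighted sum of all the numbers is zero. This is possible because $\phi_t$ is a median.

For each expert, let $\psi$ be the average of its two numbers, and multiply its weight by
$$1+\tfrac\gamma4\,\psi\,\big(\phi_t(X_{t1},Y_{t1})-\alpha\big).$$
The total weight does not change.

**The bound.** Let $\psi_t$ be the good expert's value of $\psi$. It depends only on the history and on that expert's instructions through round $t$, so it is $\mathcal F_{t-1}$-measurable.

If $\psi_t>0$, then $\phi_t\ge\phi^+$ and so $e_t\ge\gamma$. Similarly, $\psi_t<0$ implies $e_t\le-\gamma$. Thus $\psi_te_t\ge\gamma|\psi_t|$. Also, $|e_t|>3\gamma$ forces $|\psi_t|=1$.

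Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the good expert's log weight increases in conditional expectation by at least $3\gamma^2|\psi_t|/16$. Its log weight never exceeds $I\log(4T+1)$. Hence
$$\mathbb E\,\#\{t:|e_t|>\varepsilon\}\le\mathbb E\sum_t|\psi_t|\le\frac{16I\log(4T+1)}{3\gamma^2}\le\frac{216D\log(4T+1)}{\varepsilon^4}.\qquad∎$$

## A2 Proofs of the lower bounds

The strategies below do not depend on the method's outputs. Each bound is proved on average over a prior on kernels, so we may condition on the method's seed and take the method to be deterministic.

For $b\in[0,1/2]$, the divergence from a random sign with mean $b$ to a fair sign lies in $[b^2/2,b^2]$. We use this fact repeatedly, together with the following lemma.

**Lemma 3.** *Suppose the score takes values in $\{-1,1\}$. For a fixed rule, let $e(\beta)$ be the coverage error when the score has mean $\beta$. Then*
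$$\max\{|e(\beta)|,|e(\beta')|\}\ge\bar\alpha|\beta-\beta'|/8 .$$

*Proof.* A rule either vanishes when the score is $-1$ or equals one when the score is $1$. Its miscoverage is therefore $m+\beta c$, where $m$ is the miscoverage at $\beta=0$ and $c=\min\{m,1-m\}$. If $c\ge\bar\alpha/4$, the two errors differ by at least $\bar\alpha|\beta-\beta'|/4$. Otherwise the miscoverage is within $2c<\bar\alpha/2$ of zero or one, and both errors have magnitude at least $\bar\alpha/2$. ∎

### A2.1 Proof of Theorem 3

Fix $b\in(0,1/2]$ and put $s=D/b^2\ge4$. Call a round *bad* if $|e_t|\ge\bar\alpha b/8$. We give two constructions, both with uniform working models.

**New inputs.** Let $s'=\min\{T,\lfloor s\rfloor\}$. The design in round $t$ is the point mass at $\min\{t,s'\}$. The label at $x$ is a sign with mean $b\theta_x$, where $\theta$ is uniform on $\{0,1\}^{s'}$. The score is $y$. Then $D_T\le s'b^2\le D$.

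For $t\le s'$, the bit $\theta_t$ is independent of the history, so by Lemma 3 round $t$ is bad with probability at least $1/2$. Therefore, for some $\theta$,
$$\mathbb E\,\#\{\text{bad rounds}\}\ge\tfrac14\min\{T,D/b^2\}. \tag{9}$$

**Weak features.** Suppose $T\ge2$ and $v:=b^2nT\ge128s$. Set
$$G=\lceil2v\rceil,\qquad\rho=\frac s{16G},\qquad H=\frac1{2\rho}.$$
Then $v\ge512$ and $s/(48v)\le\rho\le s/(32v)\le2^{-12}$.

An input consists of signs $x_{ji}$, for $1\le j\le G$ and $1\le i\le2^j$. Every design is uniform. A label consists of signs $y_1,\dots,y_G$, which are independent given $x$. The kernel has parameters $\theta_j\in\{0,1,\dots,2^j\}$. The sign $y_j$ is fair if $\theta_j=0$, and has mean $bx_{ji}$ if $\theta_j=i\ge1$.

Call $\theta$ *admissible* if it has at most $s$ nonzero entries. Every admissible $\theta$ has $D_T\le D$. Let $\pi$ be the product prior under which $\theta_j=0$ with probability $1-\rho$, and each other value has probability $\rho2^{-j}$.

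Before round $t$, the engineer computes
$$\Lambda_{ji}=\prod(1+b\,y_jx_{ji}),$$
where the product is over the $n(t-1)$ past observations. She calls $(j,i)$ a *candidate* if $8\cdot2^j\le\Lambda_{ji}\le H2^j$. Let $U_{ji}$ be the event that $(j,i)$ is the only candidate. On this event she uses the score $S_t(x,y)=y_jx_{ji}$. If there is no unique candidate, she uses the score $y_1$.

*A candidate is ambiguous.* Let $\theta$ be admissible with $\theta_j=i$, and obtain $\theta'$ by setting that entry to zero. The likelihood ratio of the history under $\theta$ relative to $\theta'$ is $\Lambda_{ji}$. On $U_{ji}$,
$$\frac{\pi(\theta)}{\pi(\theta')}\Lambda_{ji}\le\frac{\rho H}{1-\rho}\le1 .$$
On this event the score has mean $b$ under $\theta$ and mean zero under $\theta'$. By Lemma 3, the round is bad under at least one of them. Hence
$$\pi(\theta)\,\mathbb P_\theta(U_{ji},\text{ bad})+\pi(\theta')\,\mathbb P_{\theta'}(U_{ji},\text{ bad})\ge\pi(\theta)\,\mathbb P_\theta(U_{ji}).$$
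The events $U_{ji}$ are disjoint, and for fixed $(j,i)$ the pairs $\{\theta,\theta'\}$ are disjoint. Summing gives
$$\sum_{\theta\text{ admissible}}\pi(\theta)\,\mathbb P_\theta(t\text{ is bad})\ge\sum_{j,i}\mathbb P_\pi(\theta_j=i,\ \theta\text{ admissible},\ U_{ji}). \tag{10}$$

*A true candidate is often unique.* Let $\Lambda$ have the law of $\Lambda_{ji}$ when $\theta_j=i$. This law does not depend on $(j,i)$. When $\theta_j\ne i$, the products $y_jx_{ji}$ are fair signs. By a change of measure, $(j,i)$ is then a candidate with probability at most $\mathbb E[\Lambda^{-1}\mathbf 1\{\Lambda\ge8\cdot2^j\}]$.

Now condition on $\theta_j=i$ and on $\Lambda_{ji}$. The other groups are independent of this conditioning, and the other products in group $j$ remain fair signs. We have three bounds.

- The expected number of candidates $(j',i')$ with $\theta_{j'}\ne i'$ is at most $\mathbb E\big[\Lambda^{-1}\sum_{j':\,2^{j'}\le\Lambda/8}2^{j'}\big]\le1/4$.
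- The expected number of other candidates with $\theta_{j'}=i'$ is at most $\rho\,\mathbb E\,\#\{j':\Lambda/H\le2^{j'}\le\Lambda/8\}\le\rho\log_2(1/\rho)\le1/8$.
- By Markov's inequality, the probability that at least $s/2$ other entries of $\theta$ are nonzero is at most $2\rho G/s=1/8$.

So, with conditional probability at least $1/2$, there is no other candidate and $\theta$ is admissible. The right side of (10) is therefore at least
$$\frac\rho2\,\mathbb E\,\#\{1\le j\le G:\ \Lambda/H\le2^j\le\Lambda/8\}. \tag{11}$$

*Many groups are in range.* Suppose $t-1\ge T/2$, which holds for at least $T/3$ rounds. The variable $\log\Lambda$ is a sum of $n(t-1)$ i.i.d. terms, each with mean in $[b^2/2,b^2]$ and variance at most $2b^2$. Its mean thus lies in $[v/4,v]$, and its variance is at most $2v$. By Chebyshev's inequality, $v/8\le\log\Lambda\le9v/8$ with probability at least $1/2$.

Since $2H\le12v\le e^{v/8}$ and $e^{9v/8}\le2^G$, this event implies $2H\le\Lambda\le2^G$. Every integer $j$ with $\Lambda/H\le2^j\le\Lambda/8$ then lies in $[1,G]$. The number of such integers is at least $\log_2(1/\rho)-5\ge\frac12\log_2(1/\rho)$.

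Thus (11) is at least $\frac\rho8\log_2(1/\rho)$ in each of these rounds. Summing over them, some admissible $\theta$ satisfies
$$\mathbb E_\theta\,\#\{\text{bad rounds}\}\ge\frac{T\rho}{24}\log_2\frac1\rho\ge\frac{D}{1152\,nb^4}\log\frac{b^4nT}D. \tag{12}$$

**Conclusion.** For (a), take $b=9\varepsilon/\bar\alpha$, so that $\varepsilon\le b\le1/2$. Every bad round is then $\varepsilon$-exceptional, and both constructions apply. Use whichever of (9) and (12) is larger.

For (b), inequality (9) with $b=\frac12\sqrt{D/T}$ gives mean squared error at least $c_\alpha D/T$. This suffices when $D/T\ge2^{-11}$, because $\sqrt{D/(nT)}\le1$. Otherwise $T\ge2$, and we may also apply (12) with $b=(128D/(nT))^{1/4}\le1/2$. It shows that a constant fraction of rounds are bad in expectation, so the mean squared error is at least $c_\alpha\sqrt{D/(nT)}$. Again, use the larger bound. ∎

### A2.2 Proof of Theorem 4

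Let $\kappa=N_T/T\le1$. Let $B_t$ be the set of inputs for which $t$ is the first index maximizing $p_t(x)$. These sets partition $\mathcal X$. Define
$$a_t=\int_{B_t}p_t\,dx,\qquad n_t=n\sum_{s<t}\int_{B_t}p_s\,dx .$$
Then $a_t\le1$, $\sum_ta_t=\kappa T$ and $\sum_tn_t\le nT$. At most $\kappa T/2$ rounds have $n_t>2n/\kappa$. The remaining rounds therefore satisfy $\sum a_t\ge\kappa T/2$.

Take $b=\frac12\sqrt{\kappa/n}$. Give the label mean $b\theta_t$ on $B_t$, where $\theta$ is uniform on $\{0,1\}^T$. Fix one of the remaining rounds $t$, and two parameters that differ only in $\theta_t$.

The divergence from the law of the history with $\theta_t=1$ to its law with $\theta_t=0$ is at most $n_tb^2\le1/2$. The total variation distance between them is therefore at most $1/2$. The two means of the score in round $t$ differ by $ba_t$. By Lemma 3, the two values of $\mathbb E|e_t|$ sum to at least $\bar\alpha ba_t/16$.

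Averaging over $\theta$ and summing over these rounds gives
$$\frac1T\sum_t\mathbb E|e_t|\ge\frac{\bar\alpha b}{32}\cdot\frac\kappa2=\frac{\bar\alpha\,\kappa^{3/2}}{128\sqrt n}.\qquad∎$$

### A2.3 Proof of Proposition 2

Let $d=n(t-1)$ and $\mathcal X=\mathbb F_B^d$. The labels are the $B-1$ nonzero elements of $\mathbb F_B$, together with $M$ further *outlier* labels. A label is generated from a variable $W\in\mathbb F_B$. It equals $W$ if $W\ne0$, and is a uniformly random outlier otherwise. In particular, the label determines $W$.

Under $P_0$, the variable $W$ is uniform and independent of $x$, so the non-outlier labels have coverage $1-1/B$. For $\theta\in\mathbb F_B^d$, let $P^\theta$ be the kernel with $W=\langle\theta,x\rangle$. The working model is $P_0$, and $\mathrm{KL}(P^\theta(\cdot\mid x)\|P_0(\cdot\mid x))=\log B$ for every $x$.

Before round $t$, all designs are uniform. Let $U$ be the event that the $d$ inputs observed so far form a basis. Then
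$$\mathbb P(U)=\prod_{i=1}^d(1-B^{-i})\ge1-\frac1{B-1}\ge\frac34 .$$
On $U$, the engineer finds the unique $\hat\theta$ that fits the observed values of $W$, and designs uniformly on $\{x:\langle\hat\theta,x\rangle=0\}$. Off $U$, she keeps the uniform design. The likelihood ratios are at most $B$. Also $N_t\le2$, so $D_t\le2\log B$.

On $U$, the observed values of $W$ are uniform on $\mathbb F_B^d$ given the inputs, both under $P_0$ and under $P^\theta$ with $\theta$ uniform. Restricted to $U$, the history therefore has the same law in the two cases.

Split $U$ according to whether the conditional mean number of outliers in $C_t(X)$, for $X\sim p_t$, is at least $M/2$. One of the two parts has probability at least $3/8$.

If it is the part on which this mean is at least $M/2$, then (ii) holds. Otherwise, observe that under $P^\theta$ we have $\hat\theta=\theta$ on $U$, so the label in round $t$ is a uniformly random outlier at every designed input. The conditional coverage is then below $1/2$ on that part. This has probability at least $3/8$ on average over $\theta$, and hence for some $\theta$, which gives (i). ∎
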